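# A Region-Dependent Bendixson Condition for Systems with Stationary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of an ultimately bounded autonomous system that contracts areas converge to equilibria. Under a time-varying input such a system may be chaotic, and for non-periodic inputs the classical fixed point theorems provide no steady state. This work considers uniformly ultimately bounded systems of class $\mathcal C^2$, in any dimension, driven by a bounded stationary ergodic input. If areas are uniformly contracted on the absorbing set, then there exists a *finite response*: a finite set of solutions that is a measurable, time-invariant function of the input. Moreover, either there are infinitely many finite responses or, for almost every input, they attract all solutions in time average. The proof rests on a region-dependent criterion. If the origin is locally asymptotically stable, uniformly in the input, and areas are contracted in the gap between a local and a non-local region, then the origin is almost surely globally asymptotically stable exactly when the gap contains no finite response. Two examples show that a single-valued response need not exist, and that area contraction cannot be replaced by volume contraction.

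## 1 Introduction

Stein Shiromoto, Andrieu and Prieur [17] study interconnections for which a small gain condition holds near the origin and far from it. Stability is then decided in a compact gap. In the plane, they obtain global asymptotic stability if the gap contains no equilibrium and the divergence does not vanish there. Their other criterion, based on a density, was extended to systems with inputs in [8], and concerns almost every initial condition.

In higher dimension, the counterpart of negative divergence is the contraction of two-dimensional areas. For ultimately bounded autonomous systems, it forces convergence to equilibria [13, 16]; see [2] for recent developments. This fails in the presence of an input: the forced Duffing oscillator has constant negative divergence and can be chaotic.

For non-periodic inputs it is not even clear what should replace the equilibria. A periodic input yields a periodic solution by a fixed point argument [14]. In contrast, an ultimately bounded almost periodic equation may have no almost periodic solution [9], and Brouwer's theorem is false for random dynamical systems [15]. Finite-valued steady states are known to exist under stronger hypotheses, such as negativity of all Lyapunov exponents [12] or uniform hyperbolicity with mixing [10].

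The main result of this work, Theorem 3.5, shows that area contraction suffices for $\mathcal C^2$, uniformly ultimately bounded systems with a bounded stationary ergodic input. The largest Lyapunov exponent may be negative, zero or positive. The theorem also gives a counterpart of convergence to equilibria. Its proof uses the point of view of [17]: an artificial local region is constructed, and a steady state is found on the boundary of the set of solutions that enter it. For a genuine local region, the same argument gives a necessary and sufficient condition for global asymptotic stability, Theorem 3.4.

The closest method is that of Crovisier and Pujals [6]. They reduce a dissipative diffeomorphism of the disc to a map of a tree, assuming that its stable manifolds separate the disc. The idea of ordering solutions by separating sets is taken from there. Here such sets are constructed, by means of the covering argument of Douady and Oesterlé [7]. The search for special orbits on basin boundaries goes back to [1], and the two cases in the proof of Claim 5.5 are modelled on the solenoidal and mixing alternatives for interval maps [5].

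Section 2 states the problem and Section 3 the results. Section 4 contains two examples, Section 5 the proofs, and Section 6 some remaining questions.

**Notation.** Closure, interior and boundary are denoted by $\operatorname{cl}$, $\operatorname{int}$ and $\partial$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. For a ball $O$, the concentric ball of twice the radius is $2O$. All measures are completed.

## 2 Background and problem statement

Let $(\theta_t)_{t\in\mathbb R}$ be a measurable, measure-preserving, ergodic flow on a standard probability space $(\Omega,\mathbb P)$ that is not reduced to a point. Each $\omega\in\Omega$ defines an input $u_\omega(t)=\upsilon(\theta_t\omega)$, where $\upsilon$ is measurable with values in a compact subset of a Euclidean space. This covers periodic, almost periodic and bounded stationary ergodic random inputs.

**System under consideration.** Let $d\ge2$, and consider
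$$\dot y=h(y,u_\omega(t)),\qquad y\in\mathbb R^d,\tag{1}$$
where $h$ and its first two derivatives in $y$ are continuous. The solution issued from $y$ at time $0$ is denoted by $\varphi^t_\omega(y)$.

**Definition 2.1.** A *finite response* is a measurable family of non-empty finite sets $F(\omega)\subset\mathbb R^d$ such that
$$\varphi_\omega^t(F(\omega))=F(\theta_t\omega)$$
for all $t\ge0$ and all $\omega$ in an invariant set of full measure. Responses that agree almost everywhere are identified.

By ergodicity, the cardinality of $F(\omega)$ is constant. For a periodic input, a finite response is a finite union of harmonic or subharmonic solutions. In general it may depend on the future of the input as well as on its past.

A *regime* is an ergodic invariant probability measure $\mu$ of $(\omega,y)\mapsto(\theta_t\omega,\varphi^t_\omega(y))$ with marginal $\mathbb P$. Its conditional measures are denoted by $\mu_\omega$. Every measurable, positively invariant family of non-empty compact sets carries a regime [4, Chapter 1]. If the $\mu_\omega$ have atoms, ergodicity implies that they are uniform on a finite response. Otherwise, the regime is called *diffuse*.

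**Problem statement.** A diffuse regime is a statistical steady state in which the input does not determine the state, even up to finitely many choices. The problem is to decide whether area contraction forces finite responses to exist, and whether they govern global stability.

## 3 Assumptions and main results

**Assumption 3.1 (non-local region).** There is a compact set $\mathbf G$ that is positively invariant for every $\omega$. Solutions starting in a given bounded set remain in a bounded set and reach $\mathbf G$ in bounded time, uniformly in $\omega$.

**Assumption 3.2 (local region).** The origin is an equilibrium that is stable uniformly in $\omega$. It has a compact neighbourhood $\mathbf L\subset\mathbf G$ that is positively invariant for every $\omega$. For some $\delta_0>0$, every solution starting within distance $\delta_0$ of $\mathbf L$ converges to the origin.

The non-local and local gain conditions of [17] provide such sets, as sublevel sets of the two Lyapunov functions, when they hold uniformly in the input.

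**Assumption 3.3 (Bendixson condition on a compact set $\mathbf R$).** There are $C,\lambda>0$ such that
$$(\sigma_1\sigma_2)\big(D\varphi_\omega^t(y)\big)\le Ce^{-\lambda t}$$
whenever the solution stays in $\mathbf R$ during $[0,t]$.

This holds if, on $\mathbf R$ and for all input values, the two largest eigenvalues of the symmetric part of $D_yh$ have negative sum. In the plane, this condition reads $\operatorname{div}_yh<0$.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let Assumption 3.3 hold on the gap $\mathbf R=\mathbf G\setminus\operatorname{int}\mathbf L$. Then exactly one of the following is true.*

1. *For almost every $\omega$, all solutions of (1) converge to the origin.*
2. *There is a finite response contained in $\mathbf R$.*

Thus, finite responses take the place that equilibria have in the planar criterion of [17]. The next result requires no local region.

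**Theorem 3.5.** *Let Assumption 3.1 hold, and let Assumption 3.3 hold on $\mathbf R=\mathbf G$.*

1. *System (1) has a finite response.*
2. *If it has only finitely many, with union $F$, then every regime is carried by $F$. Moreover, for almost every $\omega$ and every $y\in\mathbb R^d$,*
$$\lim_{T\to\infty}\frac1T\int_0^T\operatorname{dist}\big(\varphi_\omega^t(y),F(\theta_t\omega)\big)\,dt=0.\tag{2}$$

In particular, if the finite response is unique and single-valued, then all solutions synchronize with it in time average. Its local stability does not have to be checked.

**Corollary 3.6.** *Let $u$ be a non-constant Bohr almost periodic input, and let $\Omega$ be its hull with the Haar measure.*

1. *Under the assumptions of Theorem 3.4, the origin is globally asymptotically stable for the input $u$ if and only if $\mathbf R$ contains no finite response.*
2. *Under the assumptions of Theorem 3.5, there is $N\geq1$ with the following property. For almost every input in the hull, there are solutions $y_1,\dots,y_N$, bounded on $\mathbb R$, such that $t\mapsto\sum_i\psi(y_i(t))$ is Besicovitch almost periodic for every continuous $\psi:\mathbb R^d\to\mathbb R$.*

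These results are proved in Sections 5.3, 5.4 and 5.5.

## 4 Illustration

In both examples, $v$ is the stationary Markov process that switches between $\pm1$ at unit rate. Its shift flow is mixing. The function $k:\mathbb R\to\mathbb R$ is smooth, odd, non-decreasing and unbounded, and vanishes exactly on $[-1,1]$. The plane is identified with $\mathbb C$.

### 4.1 A system whose only finite response is two-valued

Let $q(t)=e^{i(t+\phi)/2}$, with a uniformly distributed phase $\phi$ independent of $v$, and take $(q^2,v)$ as input. Write $y=q(\xi+i\eta)$, and let
$$\dot\xi=v\operatorname{Re}(q)\,p(\xi)-k(\xi),\qquad\dot\eta=-2\eta,\qquad p(\xi)=\frac{1-\xi^2}{1+\xi^2}.$$
The equations are unchanged when $(q,\xi,\eta)$ changes sign. Hence they define a system of the form (1). Assumption 3.1 holds with a large disc, and the divergence is at most $\max|p'|-2<0$.

Choosing the sign of $q$ and a point of a finite response at random gives a stationary process $(\xi,\eta)$. Necessarily $\eta=0$. On each component of $\mathbb R\setminus\{\pm1\}$, a primitive $s$ of $1/p$ satisfies
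$$\dot s=v\operatorname{Re}(q)-k/p,$$
and stationarity makes the increments $s(T)-s(0)$ tight. For $|\xi|<1$, this contradicts the central limit theorem for $\int_0^Tv\operatorname{Re}(q)\,dt$. For $|\xi|>1$, it contradicts the ergodic theorem, since $k/p$ has a strict sign.

Thus every finite response is contained in $\{q,-q\}$. A single-valued one would be an eigenfunction of frequency $1/2$ of the input flow, whose eigenfrequencies are integers. So $\{q,-q\}$ is the only finite response. Solutions with $|\xi|<1$ cross $\xi=0$ at arbitrarily large times, so the average in (2) cannot be removed.

### 4.2 A volume-contracting system without finite response

On the open unit disc, let $z=y\exp(1/(1-|y|^2))$ and $\dot z=iz+v$. For $|y|\ge1$, let $\dot y=iy-k(|y|)y$. These equations define a smooth vector field, and Assumption 3.1 holds.

A finite response has no point with $|y|>1$, since $|y|$ decreases strictly there. If it had points in the open disc, their barycentre in the coordinate $z$ would be a stationary solution of $\dot z=iz+v$. Then $\int_0^Te^{-it}v\,dt$ would be tight, which is false. If it consisted of $N$ points of the unit circle, their product would be an eigenfunction of frequency $N$, contradicting mixing.

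Hence there is no finite response. Adding an equation $\dot w=-Kw$, with $K$ large, gives a system in $\mathbb R^3$ that has negative divergence on an absorbing set and still has no finite response.

## 5 Proofs

### 5.1 Reduction to discrete time

A *finite extension* of a measure-preserving system is an invertible system that factors onto it with fibres of constant finite cardinality. A finite response over a finite extension gives one over the original system, by taking the union over each fibre. The lift of an ergodic measure to a finite extension has finitely many ergodic components, each of positive measure.

Fix an open ball $\mathbf B\supset\mathbf G$. By Ambrose's theorem [3], $\theta$ is a suspension flow, with return times bounded above and below by positive constants. Count the returns modulo a large integer, keep an ergodic component of this extension, and sample (1) when the counter is zero.

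From now on, $(\Omega,\mathbb P)$ denotes the resulting section and $\vartheta$ its ergodic return map. The sampled maps $f_\omega$ are diffeomorphisms onto their images and send $\operatorname{cl}\mathbf B$ into $\mathbf G$. Their first two derivatives, and the inverses of their first derivatives, are uniformly bounded. Regimes and finite responses of the flow correspond to those of the section.

Write $f^n=f_{\vartheta^{n-1}\omega}\circ\cdots\circ f_\omega$ and $y_n=f^n(y)$. Closures and boundaries are taken in $\mathbf B$. For Theorem 3.5, set $\mathbf L=\emptyset$. Choices depending on $\omega$ are made measurably, by taking the first admissible element of a countable list or by measurable selection.

For a regime $\mu$, "almost every pair" refers to the invariant measure $\int\mu_\omega\otimes\mu_\omega\,d\mathbb P$, and likewise for triples. If $\mu$ is diffuse, Poincaré recurrence gives
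$$\limsup_{n\to\infty}|x_n-x'_n|>0\qquad\text{for almost every pair }(x,x').\tag{3}$$

### 5.2 Separation by typical solutions

**Proposition 5.1.** *Let $\mu$ be a diffuse regime carried by points at distance at least $\delta_0$ from $\mathbf L$. For $\mu$-almost every $(\omega,x)$ and all large $n$, there are open sets $S_n^-(x),S_n^+(x)\subset\mathbf B$ and a connected set $\Gamma_n(x)\subset\mathbf B$ containing $x$, with the following properties.*

1. *The set $S_n^\pm$, its complement and its boundary are connected and non-empty, and $\operatorname{cl}S_n^\pm\subset S_{n+1}^\pm$. The sets $S^\pm=\bigcup_nS_n^\pm$ are disjoint and do not contain $x$.*
2. *$\partial S_n^\pm\subset\Gamma_n$ and $\operatorname{diam}f^n(\Gamma_n)\to0$.*
3. *The point $x$ has a local stable manifold of codimension one. Near $x$, its two sides lie in $S^-$ and $S^+$.*

The proof uses the following claim, which is proved in Section 5.6.

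**Claim 5.2.** *There are $C,\beta>0$ such that, for all $\omega$ and $n$, the set $f^n(\mathbf B)\setminus\operatorname{int}\mathbf L$ has a finite cover by closed sets $K_i$ with $\sum_i(\operatorname{diam}K_i)^2\le Ce^{-2\beta n}$.*

*Proof of Proposition 5.1.* The proof has three parts: charts, separating hypersurfaces, and their ordering.

**First part.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Lyapunov exponents of $\mu$. If $\lambda_1<0$, all solutions near a typical $x$ are asymptotic to it, contrary to (3). Since $\lambda_1+\lambda_2<0$, it follows that $\lambda_1\ge0>\lambda_2$.

Let $\kappa=e^{\lambda_2/2}$. Choose $\gamma>0$ with $2\gamma<\beta$ and $\kappa<e^{-\gamma}$, and then a small $\varepsilon<\gamma/5$.

The standard Lyapunov charts and stable manifolds [4, Sections 3.4 and 4.3], [11, Theorem 6.2.8 and Supplement] give the following along almost every orbit. There are affine coordinates $v=(\xi,\eta)\in\mathbb R\times\mathbb R^{d-1}$ centred at $x_n$, with norm $\|v\|=\max\{|\xi|,|\eta|\}$, and radii $r_n\ge r_0e^{-\varepsilon n}$ such that:

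- $|y-y'|\le\|v-v'\|\le|y-y'|/r_n$ for corresponding points, and the chart $\{\|v\|\le r_n\}$ lies in $\mathbf B$;
- on this chart the map is $(\xi,\eta)\mapsto(\alpha_n\xi,A_n\eta)$ plus an $\varepsilon$-Lipschitz term vanishing at $0$, where $e^{\lambda_1-\varepsilon}\le\alpha_n\le e^{\lambda_1+\varepsilon}$ and $\|A_n\|\le e^{\lambda_2+\varepsilon}$;
- there are $\mathcal C^1$ graphs $\xi=g_n(\eta)$ through $0$, of slope at most $1/4$, each mapped into the next, whose points are asymptotic to $x_n$.

The signs of the coordinates $\xi$ have been chosen so that $\alpha_n>0$.

Put $s=\xi-g_n(\eta)$ and $D_n=\{|s|\le\rho_n,\ |\eta|\le\rho_n\}$. Here $\rho_n=\rho_0e^{-\varepsilon n}$, with $\rho_0$ so small that $D_n$ and its image lie in the charts. Comparing a point of $D_n$ with the point of the graph that has the same $\eta$ gives
$$s_{n+1}/s_n\ge e^{-4\varepsilon}\quad(s_n\neq0),\qquad|\eta_{n+1}|\le\kappa|\eta_n|+\varepsilon|s_n|.\tag{4}$$
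Thus an orbit can leave the boxes $D_n$ only through $|s|>\rho_n$. If it stays in them up to time $n$, then
$$|s_j|\le e^{4\varepsilon(n-j)}|s_n|\quad(j\le n),\qquad|\eta_n|\le\kappa^n+\tfrac12|s_n|.\tag{5}$$
The condition $|\Delta\eta|\le\Delta\xi$ on differences of points is also preserved. Hence $s_n$ is strictly increasing along each horizontal line $\eta=\text{const}$ of $D_0$, on the set of points that stay in the boxes before time $n$.

**Second part.** Let $w_n=e^{-\gamma n}$, with $n$ large. In the chart at time $n$, consider the discs $\Delta_n(c)=\{s=c,\ |\eta|\le2w_n\}$ for $w_n\le|c|\le e^\varepsilon w_n$. They do not meet $\mathbf L$.

Each set $K_i$ of Claim 5.2 meets these discs for a set of values $c$ of measure at most $2\operatorname{diam}K_i/r_n$. By averaging, there is $c_n\in[w_n,e^\varepsilon w_n]$ such that the chart diameters of the sets $K_i$ meeting $\Delta_n(\pm c_n)$ have sum at most
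$$C'r_n^{-2}w_n^{-1}e^{-2\beta n}<w_n.$$
Consequently, every connected subset of $f^n(\mathbf B)\cap\Delta_n(\pm c_n)$ has chart diameter less than $w_n$.

Let $V_n$ be the set of points that stay in the boxes up to time $n$ and satisfy $|s_n|\le c_n$. By (5), these points satisfy $|s_j|<\rho_j$ for $j\le n$. By continuity and monotonicity, each horizontal line of $D_0$ meets $V_n$ in a segment whose endpoints satisfy $s_n=\pm c_n$. These endpoints form two compact graphs $V_n^\pm$ over a ball, which are therefore connected. By (5), their images satisfy $|\eta_n|\le w_n$.

Let $H_n^\pm$ be the component of $\{y\in\mathbf B:y_n\in\Delta_n(\pm c_n)\}$ that contains $V_n^\pm$. By the diameter bound, its image does not reach the edge of the disc. Hence $H_n^\pm$ is a connected hypersurface without boundary, closed in $\mathbf B$. By the Jordan–Brouwer theorem, its complement has two components. Each has boundary $H_n^\pm$, and the two local sides of $H_n^\pm$ lie in different components.

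Let $S_n^\pm$ be the component that does not contain $x$. Let $\Gamma_n$ be the union of $H_n^-$, $H_n^+$ and the horizontal segment of $V_n$ through $x$. Item 2 follows from (5).

**Third part.** Since $e^{-4\varepsilon}c_n>c_{n+1}$, inequality (4) gives $H_n^+\cap H_{n+1}^+=\emptyset$ and $V_{n+1}\subset V_n$. The horizontal segment from $x$ to $V_n^+$ crosses $H_{n+1}^+$ exactly once, before it reaches $H_n^+$. Therefore
$$H_n^+\subset S_{n+1}^+,\qquad H_{n+1}^+\cap\operatorname{cl}S_n^+=\emptyset.$$
The connected set $\operatorname{cl}S_n^+$ thus lies in $S_{n+1}^+$. The same holds for the other sign.

The horizontal segment of $V_n$ through $x$ shows that $H_n^\mp$ lies outside $\operatorname{cl}S_n^\pm$. Connectedness then gives $S_n^-\cap S_n^+=\emptyset$. This proves item 1.

Finally, fix a large $n_0$. The set $V_{n_0}$ is a neighbourhood of $x$. By (4), a point $y\in V_{n_0}$ with $s_0>0$ belongs to $V_n\setminus V_{n+1}$ for some $n\ge n_0$. The horizontal segment from the stable graph to $y$ crosses $H_{n+1}^+$ exactly once, and the graph does not meet $H_{n+1}^+$. So $y\in S_{n+1}^+$. The case $s_0<0$ is symmetric. ∎

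**Corollary 5.3.** *In the setting of Proposition 5.1, almost all of $\Omega\times\mathbf B$ is covered by countably many disjoint measurable sets, called blocks. Each block carries a measurable real function $\tau$ whose distribution on each fibre has no atoms. For almost every pair in a block with $\tau(x)<\tau(x')$,*
$$x\in S^-(x'),\qquad x'\in S^+(x),\qquad S_n^+(x)\cup S_n^-(x')=\mathbf B\ \text{ for all large }n.\tag{6}$$
*Moreover, for each fixed point $p\in\mathbf B$, one has $p\in S^-(x)\cup S^+(x)$ for $\mu_\omega$-almost every $x$.*

*Proof.* Choose the blocks so that, on each of them, the chart matrix is close to a fixed matrix, the size of the neighbourhood in item 3 is bounded below, and $x$ lies in a much smaller ball. In fixed linear coordinates, the local stable manifolds are then graphs over a common ball, crossing a common cylinder. The two parts into which a graph divides the cylinder lie in $S^-(x)$ and $S^+(x)$.

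Let $\tau(x)$ be the value of the graph at the centre of the ball. By (3), the graphs of almost every pair are disjoint. Hence $\tau$ has no atoms, and the first two relations in (6) hold.

By (3), there are arbitrarily large $n$ with $\Gamma_n(x)\cap\Gamma_n(x')=\emptyset$. For such $n$, connectedness gives $\Gamma_n(x)\subset S_n^-(x')$. The connected set $\mathbf B\setminus S_n^-(x')$ then misses $\partial S_n^+(x)$ and contains $x'$. So it lies in $S_n^+(x)$. Since the sets increase with $n$, (6) follows.

By (6), the complements of $S^-(x)\cup S^+(x)$ and $S^-(x')\cup S^+(x')$ are disjoint for almost every pair in a block. This gives the last assertion. ∎

### 5.3 Proof of Theorem 3.4

The following statement serves for both theorems. Let $Q(\omega)\subset\mathbf B$ be a measurable family of non-empty closed sets containing $\mathbf L$. Define the open sets
$$U(\omega)=\{y\in\mathbf B:\ y_n\in\operatorname{int}Q(\vartheta^n\omega)\text{ for some }n\ge0\}.$$

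**Proposition 5.4.** *Suppose that, for almost every $\omega$,*

1. *$Q(\omega)\subset U(\omega)$ and $f_\omega(\partial Q(\omega))\subset Q(\vartheta\omega)$;*
2. *$Q(\omega)$ meets only finitely many components of $U(\omega)$;*
3. *$U(\omega)\ne\mathbf B$.*

*Then there is a finite response disjoint from $U$.*

*Proof.* Let $Y(\omega)$ be the union of the boundaries of the components of $U(\omega)$ that meet $Q(\omega)$. It is closed, non-empty and disjoint from $U(\omega)$.

This family is positively invariant. Indeed, let $y$ lie on the boundary of such a component, and let $y'$ be a nearby point of that component. Join $y'$ to $Q(\omega)$ by a path in the component, and stop it at its first point in $Q(\omega)$. By condition 1, the image of this path lies in $U(\vartheta\omega)$ and ends in $Q(\vartheta\omega)$. By condition 2, $f_\omega(y)$ is in the closure of a component that meets $Q(\vartheta\omega)$. Since $f_\omega(y)\notin U(\vartheta\omega)$, it belongs to $Y(\vartheta\omega)$.

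Hence $Y\cap\mathbf G$ carries a regime $\mu$. Suppose that $\mu$ is diffuse. Points outside $U$ never reach $\mathbf L$, so Proposition 5.1 applies. By Poincaré recurrence,
$$\limsup_{n\to\infty}\operatorname{dist}\big(x_n,Q(\vartheta^n\omega)\big)>0\qquad\mu\text{-almost everywhere}.\tag{7}$$

By condition 2, some block contains a set of positive $\mu_\omega$-measure that lies on the boundary of a single component $U^0$. Choose three typical points in this set, and let $x$ be the middle one for $\tau$. By (6), $U^0$ meets both $S^-(x)$ and $S^+(x)$. A compact path in $U^0$ joining these sets meets $\Gamma_n(x)$ for all large $n$.

For large $n$, this path lies in the closed set
$$Z_n=\{y\in\mathbf B:\ y_j\in Q(\vartheta^j\omega)\text{ for some }0\le j\le n\}.$$
Since $x\notin Z_n$, the connected set $\Gamma_n(x)$ contains a point $y\in\partial Z_n$. Let $j\le n$ be the largest index with $y_j\in Q(\vartheta^j\omega)$. Then $y_j\in\partial Q(\vartheta^j\omega)$, and condition 1 forces $j=n$. Therefore
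$$\operatorname{dist}\big(x_n,Q(\vartheta^n\omega)\big)\le\operatorname{diam}f^n(\Gamma_n(x))\to0,$$
which contradicts (7). So $\mu$ is carried by a finite response. ∎

To prove Theorem 3.4, take $Q=\mathbf L$. Then $U(\omega)$ consists of the initial conditions in $\mathbf B$ whose solutions converge to the origin. Condition 1 follows from Assumption 3.2, and condition 2 from compactness.

If $U(\omega)\ne\mathbf B$, then $U(\vartheta\omega)\ne\mathbf B$. By ergodicity, this event has probability zero or one. Probability zero gives the first alternative. Probability one gives the second, by Proposition 5.4. The two alternatives clearly exclude each other. ∎

### 5.4 Proof of Theorem 3.5

Suppose that (1) has finitely many finite responses, possibly none, and let $F$ be their union. The main step is to show that there is no diffuse regime. Suppose that $\mu$ is one. The following claim is proved in Section 5.6.

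**Claim 5.5.** *Over some ergodic finite extension, again denoted by $\Omega$, there is a measurable family of open sets $E(\omega)$ with the following properties.*

1. *For almost every $\omega$, some $y\in\mathbf B$ satisfies $y_n\notin E(\vartheta^n\omega)$ for all $n\ge0$.*
2. *For $\omega$ in a set of positive measure, there is a decomposition $F(\omega)=F^-\cup F^+$ such that, for each sign,*
$$\mu_\omega\{b:\ F^\pm\subset S^\pm(b)\subset E(\omega)\}>0.$$

**First part: construction of an artificial local region.** For each sign, choose an invariant set $M^\pm$ on which the lift of $\mu$ is ergodic, and which meets the set in item 2 in positive measure for a common non-null set of $\omega$. By Corollary 5.3, for almost every $b\in M^\pm_\omega$ the set $S^\pm(b)\cap M_\omega^\pm$ has positive measure.

Since only countably many choices are involved, there are a set $\Omega_1$ of positive measure, closed balls $O^\pm$, an integer $m$, a number $\delta>0$ and sets $I_\omega^\pm\subset M_\omega^\pm$ with the following properties. For $\omega\in\Omega_1$,
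$$\mu_\omega(I_\omega^\pm)\ge\delta,\qquad\mu_\omega(O^\pm\cap M_\omega^\pm)>0.$$
Moreover, every $b\in I_\omega^\pm$ satisfies
$$F^\pm\cup2O^\pm\subset S_m^\pm(b)\subset S^\pm(b)\subset E(\omega),$$
and $\operatorname{diam}f^n(\Gamma_n(b))$ is less than the radius of $O^\pm$ for all $n\ge m$.

For $\omega\in\Omega_1$, let $n^\pm(\omega)$ be the least $n\ge m$ such that
$$\vartheta^n\omega\in\Omega_1,\qquad\mu_\omega\{b\in I_\omega^\pm:b_n\in O^\pm\}>0.$$
It is finite by ergodicity. Choose such a point $b$, and put $Q^\pm(\omega)=\operatorname{cl}S_n^\pm(b)$ with $n=n^\pm(\omega)$. Outside $\Omega_1$, put $Q^\pm=\emptyset$. Then $Q^\pm\subset E$ and, on $\Omega_1$,
$$F^\pm\cup2O^\pm\subset\operatorname{int}Q^\pm(\omega),\qquad\operatorname{cl}f^n(\partial Q^\pm(\omega))\subset\operatorname{int}Q^\pm(\vartheta^n\omega).\tag{8}$$

For a given $\omega$ and a given sign, call $j\ge1$ *pending* if $\vartheta^{-j}\omega\in\Omega_1$ and $n^\pm(\vartheta^{-j}\omega)>j$. Almost surely, only finitely many $j$ are pending. Indeed, if $j$ is pending, a subset of $M_\omega^\pm$ of measure at least $\delta$ has made no visit to $\Omega_1\times O^\pm$ during the times $m-j,\dots,0$. By ergodicity, the measure of the set of such points tends to zero as $j\to\infty$.

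Let $Q(\omega)$ be the union, over both signs, of $Q^\pm(\omega)$ and of the sets
$$\operatorname{cl}f^j\big(\partial Q^\pm(\vartheta^{-j}\omega)\big),\qquad j\text{ pending}.$$
It is a finite union of closed connected sets, and (8) shows that it is almost surely non-empty.

**Second part: a new finite response.** Conditions 1 and 2 of Proposition 5.4 follow from (8) and from the description of $Q$. An orbit that meets $Q$ meets $Q^-$ or $Q^+$ at that time or later, and hence meets $E$. So item 1 of Claim 5.5 gives condition 3.

Proposition 5.4 now yields a finite response disjoint from $U$. On $\Omega_1$ the set $U$ contains $F$. The response obtained is thus not contained in $F$, which is a contradiction.

**Third part: conclusion.** Regimes exist and none is diffuse. Hence $F$ is non-empty and carries all of them. This proves item 1 of the theorem and the first assertion of item 2.

Return to the original flow, and put
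$$\Phi_T(\omega)=\max_{y\in\mathbf G}\int_0^T\operatorname{dist}\big(\varphi_\omega^t(y),F(\theta_t\omega)\big)\,dt.$$
This family is subadditive. By Kingman's theorem, $\Phi_T/T$ converges almost surely and in mean to a constant $c$.

Choose maximizing points measurably, and average their orbits over $[0,T]$ and over $\omega$. A limit point of the resulting measures, in the narrow topology of measures with marginal $\mathbb P$, is invariant [4, Chapter 1]. The integral of $\operatorname{dist}(y,F(\omega))$ with respect to it equals $c$. Its ergodic components are regimes, so $c=0$. Since every solution enters $\mathbf G$, (2) follows. ∎

### 5.5 Proof of Corollary 3.6

Suppose that some solution, for some input in the hull, does not converge to the origin. It eventually stays in $\mathbf R$. Its limit set in $\Omega\times\mathbf R$ is compact and invariant, and projects onto $\Omega$ by minimality. Thus every input in the hull has a non-convergent solution. Item 1 now follows from Theorem 3.4.

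For item 2, let $F$ be a finite response. The function $\omega\mapsto\sum_{y\in F(\omega)}\psi(y)$ is bounded and measurable. It is therefore an $L^2$ limit of trigonometric polynomials on the hull. By the ergodic theorem, this approximation holds in the Besicovitch seminorm along almost every orbit. It suffices to apply this to a countable dense set of functions $\psi$ on $\mathbf G$. ∎

### 5.6 Proofs of Claims 5.2 and 5.5

*Proof of Claim 5.2.* The set $\operatorname{int}\mathbf L$ is positively invariant. Given $\epsilon\in(0,1)$, choose $\ell$ such that $(\sigma_1\sigma_2)(Df^\ell(y))\le\epsilon$ whenever $y\in\mathbf B$ and $y_\ell\notin\operatorname{int}\mathbf L$. Let $M\ge1$ bound $\sigma_1(Df^\ell)$.

Consider a set of such points with diameter $\rho\le\rho_*$. At one of its points, put $\varsigma=\max\{\sigma_2,\epsilon/M\}$. If $\rho_*$ is small, Taylor's formula shows that the image of the set lies within $\varsigma\rho$ of an ellipsoid with semi-axes $\rho\sigma_i$. The image is therefore covered by at most $C_d(1+\sigma_1/\varsigma)$ sets of diameter $\varsigma\rho$, where $C_d$ depends only on $d$. The sum of their squared diameters is at most
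$$C_d(\varsigma^2+\sigma_1\varsigma)\rho^2\le2C_d\epsilon\rho^2.$$
Take $\epsilon\le1/(4C_d)$, start from a finite cover of $\mathbf B$ of mesh $\rho_*$, and iterate. At each stage, discard the points that will be in $\operatorname{int}\mathbf L$ at time $n$. The sum is halved every $\ell$ steps, and the remaining steps only change the constant. ∎

*Proof of Claim 5.5.* The proof introduces a family of invariant sets, and then distinguishes whether their measures are bounded away from zero.

**First part: cells and their shadows.** In each block, choose countably many measurable sections that satisfy (6) with almost every point of the block and whose quantiles for $\tau$ are dense in $[0,1]$. A *cell* is a pair $(a,c)$ of these points, with $\tau(a)<\tau(c)$, such that the part of the block between them has positive measure.

Applying (6) with an intermediate point shows that the closed sets $\mathbf B\setminus S^+(a)$ and $\mathbf B\setminus S^-(c)$ are disjoint. A path $\pi$ in $\mathbf B$ *crosses* the cell if it meets both. The *shadow* of the cell is
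$$N(a,c)=\Big\{w:\ \sup_{\pi\text{ crossing}}\operatorname{dist}\big(w_n,f^n(\pi)\big)\to0\Big\}.$$
Let $b$ be a typical point of the block between $a$ and $c$. By (6), every crossing path meets $\Gamma_n(b)$ for all $n$ beyond a bound independent of the path. Thus $b\in N(a,c)$, and shadows have positive measure.

Almost every point has a complete orbit. So the shadows of all cells at all times $j\in\mathbb Z$ can be transported to the fibre over $\omega$. They form a countable family $\mathcal N(\omega)$, which $f_\omega$ maps onto $\mathcal N(\vartheta\omega)$. This family has the following property:

$(\ast)$ *If $N\in\mathcal N(\omega)$, then for almost every $b\notin N$ the set $N$ is contained, up to a null set, in $S^-(b)$ or in $S^+(b)$.*

To see this, take a typical triple with $w,w'\in N$, $w\in S^-(b)$ and $w'\in S^+(b)$. For some $m$ and $\delta$, the balls of radius $\delta$ about $w$ and $w'$ lie in $S_m^-(b)$ and $S_m^+(b)$. By Poincaré recurrence, the same holds for $(b_j,w_j,w_j')$ at arbitrarily large times $j$.

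At a sufficiently large such time, the image of every crossing path meets both balls. It then meets $\Gamma_n(b_j)$ for all $n\ge m$, so that $b\in N$. Fubini's theorem and the last assertion of Corollary 5.3 give $(\ast)$.

By Corollary 5.3, each $p\in F(\omega)$ has a *threshold* in each block. Namely, $p\in S^+(b)$ for almost every $b$ with $\tau(b)$ below the threshold, and $p\in S^-(b)$ for almost every $b$ with $\tau(b)$ above it.

Call three consecutive cells $J^-,J,J^+$ *free* if no threshold lies in the interior of the union of their ranges of $\tau$. In that case $F(\omega)=F^-\cup F^+$, where
$$F^\pm\subset S^\pm(b)\quad\text{for almost every }b\in J^\pm.\tag{9}$$

The infimum $m_0$ of the measures of the members of $\mathcal N(\omega)$ is invariant, hence almost surely constant.

**Second part: the case $m_0>0$.** For almost every $\omega$, there are finitely many cells and a number $\delta>0$ with the following property. For every set $W$ of measure at least $m_0/2$, one of these cells $(a,c)$ is the middle cell of a free triple, and $W$ contains two points whose $\delta$-balls lie in $S^-(a)$ and $S^+(c)$ respectively.

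Indeed, choose $q$ blocks covering all but $m_0/4$ of the measure. The set $W$ has measure at least $m_0/(4q)$ in one of them. Divide each block into consecutive cells and two end pieces, all of measure at most $\epsilon$. At least $m_0/(4q\epsilon)-4$ cells have a part of $W$ of measure at least $\epsilon$ on each side. At most $3|F|+2$ cells of a block fail to be the middle of a free triple. So a suitable cell exists if $\epsilon$ is small. Finally, choose $\delta$ so that, in each of the finitely many open sets involved, the points whose $\delta$-ball is not contained in the set have measure less than $\epsilon$.

Restrict to a set $\Omega_2$ of positive measure on which the number of cells and $\delta$ are fixed. Shrink it so that, for some $\ell$ and each of these cells, the set
$$\Big\{w:\ \sup_{\pi\text{ crossing}}\operatorname{dist}\big(w_n,f^n(\pi)\big)<\delta\ \text{ for all }n\ge\ell\Big\}$$
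has measure at least $m_0/2$. Count the visits to $\Omega_2$ modulo $\ell$, and call a visit *active* when the counter is zero.

Take for $W$ the image of the displayed set at the next active visit. This assigns to each cell a *successor* at that visit, such that the image of every path crossing the cell crosses its successor.

At each active visit, keep the cells that have predecessors arbitrarily far in the past. These form non-empty finite sets, each mapped onto the next. Their cardinalities are non-increasing and stationary, so these maps are bijections. They define a finite extension, of which an ergodic component is retained.

Over this extension, one cell $(a,c)$ is marked at each active visit. Put $E=S^-(a)\cup S^+(c)$ at these visits, and $E=\emptyset$ at other times. Item 2 follows from (6) and (9).

Every crossing path contains a crossing subpath whose interior lies in $S^+(a)\cap S^-(c)$. This subpath avoids the open set $E$, and its image crosses the next marked cell. Repeating the construction gives nested compact subpaths. A point in their intersection avoids $E$ forever, which proves item 1.

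**Third part: the case $m_0=0$.** For every $\epsilon>0$, the union of the members of $\mathcal N$ of measure less than $\epsilon$ is invariant. By ergodicity it has full measure. Hence, for almost every pair $(y,b)$, some member contains $y$ and not $b$.

Among the members not containing $b$, link two if their intersection has positive measure. Call the union of a maximal linked subfamily a *$b$-class*. For almost every $b$, the $b$-classes partition the fibre up to a null set. By $(\ast)$, each lies in $S^-(b)$ or in $S^+(b)$.

The decreasing list of the measures of the $b$-classes is an invariant function of $(\omega,b)$. So all these measures belong to one fixed countable set.

Let $C_b(y)$ be the $b$-class of $y$. Consider a typical triple in a block with $\tau(y)<\tau(b)<\tau(b')$. The class $C_b(y)$ lies in $S^-(b)$, whereas $b'\in S^+(b)$. By Fubini's theorem, none of its members contains $b'$. Thus
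$$C_b(y)\subset C_{b'}(y)\quad\text{up to a null set}.$$
The measures of these nested sets take only countably many values. Consequently, for almost every $y$ and almost every $b$ above $y$ in the block, $C_b(y)$ is also the $b'$-class of $y$ for a set of $b'$ of positive measure. This set may be chosen within any cell above $y$ that contains $b$ as a typical point. The same argument applies below $y$.

Let $\mathcal C_\epsilon(\omega)$ be the family of sets, modulo null sets, that have measure at least $\epsilon$ and are $b$-classes for a set of $b$ of measure at least $\epsilon$. It is invariant. It has at most $\epsilon^{-2}$ elements, since each $b$ has at most $1/\epsilon$ classes of that size.

Choose a free triple $J^-,J,J^+$. Apply the preceding argument to typical points $y\in J$. For some $\epsilon$, and for $\omega$ in a set of positive measure, there are $C^-,C^+\in\mathcal C_\epsilon(\omega)$ whose intersection has positive measure and such that
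$$\mu_\omega\{b\in J^\pm:\ \mu_\omega(C^\pm\cap S^\pm(b))=0\}>0\quad\text{for each sign}.\tag{10}$$

The pairs of elements of $\mathcal C_\epsilon(\omega)$ with non-null intersection define a finite extension. Retain an ergodic component on which (10) holds with positive probability. Let $E$ be the complement of the support of $\mu_\omega$ restricted to $C^-\cap C^+$.

This support is non-empty and invariant, which proves item 1. For $b$ as in (10), the open set $S^\pm(b)$ lies in $E$. Together with (9), this proves item 2. ∎

## 6 Conclusion

For uniformly ultimately bounded $\mathcal C^2$ systems with bounded stationary ergodic inputs, uniform area contraction forces a finite response to exist. If there are only finitely many, they almost surely attract all solutions in time average. If a local region is available, contraction is needed only in the gap, and finite responses there are the only obstruction to almost sure global asymptotic stability.

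The argument gives no bound on the cardinality of a response, and no regularity beyond measurability. In particular, it does not decide whether an almost periodic input always yields an almost automorphic solution. The case of positive divergence in the gap, which [17] allows for planar autonomous systems, is not treated.
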